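\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{LP}{Lovitz--Petrov theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Nzero}{\mathbb N_0}
\newcommand{\ind}{\mathbf 1}
\newcommand{\xb}{\bm x}
\newcommand{\ub}{\bm u}
\newcommand{\qb}{\bm q}
\newcommand{\db}{\bm d}
\newcommand{\wb}{\bm w}
\newcommand{\vb}{\bm v}
\newcommand{\bb}{\bm b}
\newcommand{\betab}{\bm\beta}
\newcommand{\gammab}{\bm\gamma}
\newcommand{\mub}{\bm\mu}
\newcommand{\nub}{\bm\nu}
\newcommand{\Sigmab}{\bm\Sigma}
\newcommand{\calW}{\mathcal W}
\newcommand{\calE}{\mathcal E}

\title{Necessary and sufficient conditions for identifiability of zero-inflated cluster-weighted models with mixed-type covariates}
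\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-inflated negative binomial cluster-weighted models with categorical covariates are known to be identifiable among mixtures whose components differ in dispersion or in their numerical slopes. We replace this sufficient condition by a necessary and sufficient one. It characterizes the models for which every representation, with any number of components, arises by subdividing the true components. Without categorical covariates, it is enough that the components are distinct. With one, its effects alone never separate two components. With two or more, almost all categorical effects identify arbitrarily many components that agree in every other parameter. We also prove identifiability of the semiparametric model with unspecified mixed Poisson components, under a rank inequality that cannot be weakened by one.
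\end{abstract}

\section{Introduction}\label{sec:intro}

A cluster-weighted model assigns to each latent group both a covariate distribution and a regression. For counts with excess zeros, \citet{Park2026} introduced the zero-inflated negative binomial cluster-weighted model (ZINBCWM) and its Poisson version (ZIPCWM), with continuous, count, and categorical covariates. The fitted groups can be interpreted only if the joint distribution determines them.

The classical theory of this question is due to \citet{Teicher1963} and \citet{Yakowitz1968}. In a mixture of regressions, the components found at different covariate values must also be matched with one another. \citet{Hennig2000} showed that Gaussian regressions can be matched when there are fewer components than the number of hyperplanes needed to cover the design. A single dummy variable reduces that number to two. The resulting difficulty, known as intra-component label switching, is discussed by \citet{Grun2008} and \citet{Gormley2018}. For generalized linear cluster-weighted models, \citet{Ingrassia2015} give sufficient conditions with Gaussian covariates.

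The closest result is Theorem~1 of \citet{Park2026}. Let $\betab_k$ be the regression vector of count component $k$, $\bb_k$ its slopes on the continuous and count covariates, and $\alpha_k$ its dispersion. That theorem shows that two ZINBCWMs with the same distribution agree up to relabeling if the pairs $(\bb_k,\alpha_k)$ are distinct within each of them. Without categorical covariates, $\betab_k$ may replace $\bb_k$. The hypothesis is imposed on both representations, so it gives no control over an unconstrained or overfitted one. It also draws no information from the categorical effects. For example, its Poisson version allows only one count component when all covariates are categorical.

\citet{Park2026} also propose mixed Poisson components with unspecified mixing distributions, and leave their identifiability for future work. Mixtures of linear regressions with unspecified errors have been identified using continuously varying covariates \citep{HunterYoung2012,Ma2018,Kitamura2018}. Latent class models for categorical data are usually treated through the tensor theorem of \citet{Kruskal1977}, as in \citet{Allman2009}.

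Our main result, Theorem~\ref{thm:main}, is a necessary and sufficient condition for a given model to be identifiable against all other representations, whatever their number of components. It allows Poisson and negative binomial components in the same mixture, and it implies Theorem~1 and Corollary~1 of \citet{Park2026}. One consequence is that two binary covariates can identify any number of Poisson regressions. Theorem~\ref{thm:rank} treats the semiparametric model by applying the theorem of \citet{Lovitz2023} over a field of exponential sums, and shows that the resulting bound is sharp.

Section~\ref{sec:background} recalls the models and the tensor theorem. Section~\ref{sec:results} contains the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} describes the limitations. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

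\subsection{Zero-inflated cluster-weighted models}

The covariate vector is $\xb=(\qb,\db,\wb)$, where
\[
 \qb\in\R^{p_Q},\qquad \db\in\Nzero^{p_D},\qquad
 \wb\in\calW=\prod_{\ell=1}^{p_W}\{1,\ldots,r_\ell\},\quad r_\ell\ge2.
\]
Blocks may be empty, and $\calW$ is a single point when $p_W=0$. Put $\ub=(\qb,\db)$. Write $\phi$ for the Gaussian density, $f_{\mathrm P}$ for the Poisson mass function, and $\delta_z$ for the unit mass at $z$. We consider the joint density
\begin{equation}\label{eq:model}
 p_\Theta(y,\xb)=\pi_1g_1(\xb)\ind(y=0)
 +\sum_{k=2}^K\pi_kg_k(\xb)\int f_{\mathrm P}\{y;v\lambda_k(\xb)\}\,dG_k(v),
\end{equation}
with
\begin{gather*}
 g_k(\xb)=\phi(\qb;\mub_k,\Sigmab_k)\prod_{j=1}^{p_D}f_{\mathrm P}(d_j;\nu_{kj})
 \prod_{\ell=1}^{p_W}\rho_{k\ell w_\ell},\\
 \log\lambda_k(\xb)=a_k(\wb)+\ub^\top\bb_k,\qquad
 a_k(\wb)=\beta_{k0}+\sum_{\ell=1}^{p_W}\beta_{k\ell w_\ell},\qquad \beta_{k\ell1}=0.
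\end{gather*}
The vector $\betab_k$ consists of $\bb_k$ and the coefficients of $a_k$, and $\Theta$ collects $K$ and all component parameters. Every collection in this paper satisfies the following conditions.

\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}[label=(A\arabic*),leftmargin=3.8em]
\item $2\le K<\infty$, and the $\pi_k$ are positive with sum one.
\item $\Sigmab_k\succ0$, $\nu_{kj}>0$, $\rho_{k\ell c}>0$, and $\sum_c\rho_{k\ell c}=1$.
\item Each $G_k$ is a probability distribution on $(0,\infty)$ with mean one.
\end{enumerate}

The \emph{semiparametric model} places no further restriction on $G_k$. In the \emph{parametric model}, $G_k$ is the gamma distribution with mean one and variance $\alpha_k\ge0$, where $\alpha_k=0$ means $G_k=\delta_1$. Component $k$ is then negative binomial with dispersion $\alpha_k$, or Poisson if $\alpha_k=0$. ZINBCWM and ZIPCWM are the cases in which all $\alpha_k$ are positive and all are zero, respectively.

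\subsection{Uniqueness of tensor decompositions}

For Theorem~\ref{thm:rank} only, we need the following extension of Kruskal's theorem \citep[Theorem~2]{Lovitz2023}.

\begin{LP}
Let $T_k=v_{k0}\otimes\cdots\otimes v_{kp}$, $k=1,\ldots,m$, be nonzero product tensors over an arbitrary field, with $m\ge2$ and $p\ge2$. Suppose that
\[
 \sum_{\ell=0}^p\bigl(\dim\operatorname{span}\{v_{k\ell}:k\in S\}-1\bigr)\ge2|S|-1
\]
for every $S\subseteq\{1,\ldots,m\}$ with $|S|\ge2$. Then every expression of $\sum_kT_k$ as a sum of at most $m$ product tensors consists of $T_1,\ldots,T_m$ in some order.
\end{LP}

\section{Identifiability of zero-inflated cluster-weighted models}\label{sec:results}

\subsection{Formulation}

A function on $\calW$ is \emph{additive} if it has the form $c_0+\sum_\ell c_\ell(w_\ell)$. A \emph{weight} is a positive function whose logarithm is additive. Put
\[
 \gammab_k=(\mub_k,\Sigmab_k,\nub_k,\bb_k),\qquad
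 h_k(\wb)=\pi_k\prod_{\ell=1}^{p_W}\rho_{k\ell w_\ell}.
\]
Every additive function has a unique expression in the form $a_k$. Every weight has a unique expression in the form $h_k$, with $\pi_k=\sum_{\wb}h_k(\wb)$. A count component is therefore specified by $(\gammab_k,G_k,a_k,h_k)$.

In the parametric model, two count components are \emph{tied} if they have the same $(\gammab_k,\alpha_k)$. A \emph{class} is a maximal set of tied components. In a ZIPCWM with only categorical covariates, for instance, all count components form one class.

Two collections are \emph{equivalent} if they give the same joint distribution. Within either model, we call $\Theta$ \emph{identifiable} if every equivalent $\Theta'$ with $K'\le K$ is obtained from $\Theta$ by permuting the count components. If two identifiable collections are equivalent, applying the definition to the larger one shows that they agree up to a permutation. Thus the identifiable collections form an identifiable family in the sense of \citet{Park2026}, with $K$ unknown.

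When $K'>K$ is allowed, a component can always be subdivided. In the parametric model, we call $\Theta'$ a \emph{splitting} of $\Theta$ if the structural-zero components agree and some map $\tau:\{2,\ldots,K'\}\to\{2,\ldots,K\}$ satisfies
\[
 (\gammab'_j,\betab'_j,\alpha'_j)=(\gammab_{\tau(j)},\betab_{\tau(j)},\alpha_{\tau(j)}),
 \qquad \sum_{j:\tau(j)=k}h'_j=h_k
\]
for all $j,k\ge2$. Every splitting is equivalent to $\Theta$. We call $\Theta$ \emph{fully identifiable} if it has no other equivalent parametric collections. Since $\tau$ must be onto, a splitting with $K'\le K$ is a permutation. Hence full identifiability implies identifiability.

\subsection{Necessary and sufficient conditions}

Let $\calE$ be the ring of finite sums $t\mapsto\sum_jc_je^{is_jt}$ on $\R$, with $c_j\in\mathbb C$ and $s_j\in\R$. Define
\[
 \varphi_k(t)=\int v^{it}\,dG_k(v),\qquad
 T_k(\wb,t)=h_k(\wb)e^{ita_k(\wb)}\varphi_k(t).
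\]
In the parametric model $\varphi_k=\psi_{\alpha_k}$, where $\psi_0=1$ and $\psi_\alpha(t)=\alpha^{it}\Gamma(\alpha^{-1}+it)/\Gamma(\alpha^{-1})$ for $\alpha>0$. Our first lemma uses the transform-ratio method of \citet{Teicher1963}. It is a Fourier form of Lemma~1 of \citet{Park2026}.

\begin{lemma}\label{lem:gamma}
The functions $\psi_\alpha$, $\alpha\ge0$, are linearly independent over $\calE$.
\end{lemma}

\begin{proof}
For $\alpha>0$, Stirling's formula gives $|\psi_\alpha(t)|\sim c_\alpha t^{1/\alpha-1/2}e^{-\pi t/2}$ as $t\to\infty$, with $c_\alpha>0$. Hence $\psi_{\alpha'}(t)/\psi_\alpha(t)\to0$ whenever $0\le\alpha<\alpha'$. In a nontrivial finite relation $\sum_\alpha E_\alpha\psi_\alpha=0$, take the least $\alpha$ with $E_\alpha\ne0$. Division by $\psi_\alpha$ shows that $E_\alpha(t)\to0$. But if $E_\alpha=\sum_jc_je^{is_jt}$ with distinct $s_j$, then $L^{-1}\int_0^L|E_\alpha(t)|^2dt\to\sum_j|c_j|^2>0$ as $L\to\infty$, a contradiction.
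\end{proof}

The next lemma describes equivalence exactly and reduces the problem to the finite set $\calW$.

\begin{lemma}\label{lem:reduction}
Two semiparametric collections are equivalent if and only if their structural-zero components agree and
\begin{equation}\label{eq:transform}
 \sum_{k:\gammab_k=\gammab}T_k(\wb,t)=\sum_{j:\gammab'_j=\gammab}T'_j(\wb,t)
 \qquad\text{for all }\gammab,\ \wb,\ t.
\end{equation}
For two parametric collections, \eqref{eq:transform} holds if and only if
\begin{equation}\label{eq:atoms}
 \sum_{k:(\gammab_k,\alpha_k)=(\gammab,\alpha)}h_k(\wb)\,\delta_{a_k(\wb)}
 =\sum_{j:(\gammab'_j,\alpha'_j)=(\gammab,\alpha)}h'_j(\wb)\,\delta_{a'_j(\wb)}
 \qquad\text{for all }\gammab,\ \alpha,\ \wb.
\end{equation}
All sums run over count components.
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

For a class $C$, the distribution thus reveals at each $\wb$ the unlabeled values $a_k(\wb)$, $k\in C$, and the total mass at each value. The following conditions govern how these data can be assembled into components.
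\begin{enumerate}[label=(C\arabic*),leftmargin=3.8em]
\item At every $\wb\in\calW$, the values $a_k(\wb)$, $k\in C$, are distinct.
\item If $a$ is additive and $a(\wb)\in\{a_k(\wb):k\in C\}$ for every $\wb$, then $a=a_k$ for some $k\in C$.
\item If $\sigma_{\wb}$, $\wb\in\calW$, are permutations of $C$ such that $\wb\mapsto a_{\sigma_{\wb}(k)}(\wb)$ and $\wb\mapsto\log h_{\sigma_{\wb}(k)}(\wb)$ are additive for every $k\in C$, then $\sigma_{\wb}$ does not depend on $\wb$.
\end{enumerate}
Each condition is a finite check. Given the classes, (C1) and (C2) involve only the intercepts and categorical coefficients.

\begin{theorem}\label{thm:main}
Let $\Theta$ be a collection in the parametric model.
\begin{enumerate}[label=(\alph*)]
\item $\Theta$ is fully identifiable if and only if every class satisfies (C1) and (C2).
\item If every class satisfies (C1), then $\Theta$ is identifiable if and only if every class satisfies (C3).
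\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

The criterion takes three different forms according to the number of categorical covariates.

\begin{corollary}\label{cor:three}
In the parametric model, a collection without tied components is fully identifiable. Moreover, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item If $p_W=0$, identifiability and full identifiability are both equivalent to distinctness of the tuples $(\mub_k,\Sigmab_k,\nub_k,\betab_k,\alpha_k)$, $k\ge2$.
\item If $p_W=1$, they are both equivalent to distinctness of the tuples $(\mub_k,\Sigmab_k,\nub_k,\bb_k,\alpha_k)$, $k\ge2$.
\item If $p_W\ge2$, then for each $K$ there is a finite union of hyperplanes in the space of $(a_2,\ldots,a_K)$ outside which $\Theta$ is fully identifiable for all values of the remaining parameters.
\end{enumerate}
\end{corollary}

\begin{proof}
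A class with one member satisfies (C1) and (C2). This proves the first assertion and sufficiency in (b).

(a) Here (C2) is automatic and (C1) is the stated distinctness. If it fails, two components can be merged, and $\Theta$ is not identifiable.

(b) Every function on $\calW$ is now additive. Let $k$ and $l$ be tied. If $a_k(w)=a_l(w)$ at some level $w$, move a small amount of mass from $h_k(w)$ to $h_l(w)$. By \eqref{eq:atoms}, this gives infinitely many equivalent collections with $K$ components. If there is no such level, exchange $(a_k(1),h_k(1))$ with $(a_l(1),h_l(1))$. This preserves \eqref{eq:atoms} and replaces $a_k,a_l$ by two functions different from both. In either case $\Theta$ is not identifiable.

(c) Let $\kappa:\calW\to\{2,\ldots,K\}$ be nonconstant. Choose $\wb^{00}$ and $\wb^{10}$ that differ in one coordinate and have different values of $\kappa$. Change another coordinate $\ell$ of both to a common new level, obtaining $\wb^{01}$ and $\wb^{11}$. If $\wb\mapsto a_{\kappa(\wb)}(\wb)$ is additive, then the linear form
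\begin{equation}\label{eq:contrast}
 L_\kappa(a_2,\ldots,a_K)=\sum_{s,s'\in\{0,1\}}(-1)^{s+s'}a_{\kappa(\wb^{ss'})}(\wb^{ss'})
\end{equation}
vanishes. The form is nonzero, because it equals one when $a_{\kappa(\wb^{00})}(\wb)=\ind(w_\ell=w^{00}_\ell)$ and all other $a_k$ are zero. Outside the finitely many hyperplanes $L_\kappa=0$, no nonconstant $\kappa$ yields an additive function. A failure of (C2) would supply such a $\kappa$. So would an equality $a_k(\wb^0)=a_l(\wb^0)$ with $k\ne l$, on taking $\kappa=l$ at $\wb^0$ and $\kappa=k$ elsewhere. Thus (C1) and (C2) hold.
\end{proof}

The hypothesis of \citet{Park2026} excludes ties when $p_W>0$ and implies the condition in (a) when $p_W=0$. Their theorem and its Poisson corollary therefore follow from Corollary~\ref{cor:three}.

Condition (C2) can also be verified by counting coefficients, because a violation produces a cover of $\calW$ by hyperplanes. The bound on $|I_k|$ below adapts an argument of \citet{Linial2005}, which rests on \citet{Alon1993}; see \citet{Ivanisvili2025} for related covering bounds. We add a parity step that uses disjointness of the cover.

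\begin{corollary}\label{cor:separation}
Suppose that every class $C$ satisfies (C1), and that any two of its members have different coefficient vectors $(\beta_{k\ell c})_c$ for at least $3|C|-2$ categorical covariates $\ell$. Then $\Theta$ is fully identifiable.
\end{corollary}

\begin{proof}
Suppose that $a$ violates (C2) for a class $C$ of size $m$. For $k\in C$, put $f_k=a_k-a$. Let $N_k$ be its zero set and $I_k$ the set of covariates on which it depends. Let $S=\{k\in C:N_k\ne\emptyset\}$. By (C1), the sets $N_k$, $k\in S$, partition $\calW$. None equals $\calW$, so $I_k\ne\emptyset$ for $k\in S$.

Fix $k\in S$ and $\wb^0\in N_k$. For each $\ell\in I_k$, choose a change of the level $w^0_\ell$ that alters $f_k$. These increments have a common sign on some $J\subseteq I_k$ with $|J|\ge|I_k|/2$. Making any subset of the changes in $J$ gives a cube $Q\cong\{0,1\}^J$ with $Q\cap N_k=\{\wb^0\}$. On $Q$, the product $\prod_{l\in S\setminus\{k\}}f_l$ is a polynomial of degree at most $m-1$ that is nonzero exactly at $\wb^0$. Its alternating sum over $Q$ is therefore nonzero. A monomial of degree less than $|J|$ omits a variable and has alternating sum zero. Hence $|J|\le m-1$ and $|I_k|\le2(m-1)$. The latter bound holds for every member of $S$.

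Since $|Q|$ is even, $|Q\cap N_l|$ is odd for some $l\in S\setminus\{k\}$. Then $J\subseteq I_l$, since switching a coordinate in $J\setminus I_l$ would pair up the points of $Q\cap N_l$. Consequently $a_k-a_l=f_k-f_l$ depends on at most
\[
 |I_k\setminus J|+|I_l|\le|J|+|I_l|\le3(m-1)
\]
covariates, contrary to the hypothesis. So (C2) holds and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\subsection{Unspecified mixing distributions}

A nonzero element of $\calE$ is analytic and has isolated zeros, a fact also used for location mixtures by \citet{Hunter2007}. Thus $\calE$ is an integral domain, and the continuous complex functions on $\R$ form a torsion-free $\calE$-module. This module embeds in its space of fractions $\mathcal M$, which is a vector space over the fraction field $\F$ of $\calE$. Set
\[
 v_{k0}=\pi_ke^{it\beta_{k0}}\varphi_k\in\mathcal M,\qquad
 v_{k\ell}=\bigl(\rho_{k\ell c}\,e^{it\beta_{k\ell c}}\bigr)_{c=1}^{r_\ell}\in\F^{r_\ell}\quad(\ell\ge1).
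\]
For a set $S$ of count components, let $R_\ell(S)=\dim_\F\operatorname{span}\{v_{k\ell}:k\in S\}$. For $\ell\ge1$, this is the largest ordinary rank attained by these vectors as $t$ varies. Consider the inequality
\begin{equation}\label{eq:rank}
 \sum_{\ell=0}^{p_W}\{R_\ell(S)-1\}\ge2|S|-1.
\end{equation}

\begin{theorem}\label{thm:rank}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A collection is identifiable in the semiparametric model, including the distributions $G_k$, if \eqref{eq:rank} holds for every set $S$ of at least two count components with a common $\gammab_k$.
\item A collection is identifiable in the parametric model if \eqref{eq:rank} holds for every set $S$ of at least two tied components.
\item Let $m\ge2$ and $1\le R\le m$. There is a nonidentifiable semiparametric collection whose set $C$ of count components has size $m$, a common $\gammab_k$, and $R_0(C)=R$, with the following property. Inequality \eqref{eq:rank} holds for all $S\subsetneq C$ with $|S|\ge2$, and its left side equals $2m-2$ for $S=C$. For $R=1$, such a collection also exists in the parametric model, with $C$ a single class.
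\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

In particular, distinct $\gammab_k$ identify arbitrary mixing distributions, even without continuous covariates. When $p_W=0$, this condition is also necessary. Indeed, two components with the same $\gammab_k$ can then be merged by mixing the laws of $e^{\beta_{k0}}V_k$, where $V_k\sim G_k$, and rescaling to mean one.

If two members of $S$ differ in the probabilities or the coefficients of covariate $\ell$, then $R_\ell(S)\ge2$. Hence $2|S|-1$ such covariates imply \eqref{eq:rank} for any mixing distributions. If the true $G_k$, $k\in S$, are gamma with distinct variances, Lemma~\ref{lem:gamma} gives $R_0(S)=|S|$, and $|S|$ such covariates are enough.

\section{Examples}\label{sec:examples}

The following examples have only binary covariates and Poisson count components, so there is a single class. With $K\ge3$, none meets the conditions of \citet{Park2026}.

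\subsection{Arbitrarily many components on four cells}

Code two covariates as $x_1,x_2\in\{0,1\}$, and let
\[
 a_k=7^{-k}(1+x_1+3x_2),\qquad k=2,\ldots,K.
\]
For nonconstant $\kappa$, the contrast \eqref{eq:contrast} is $\pm\sum_k7^{-k}s_k$, summed over the values taken by $\kappa$. Each $s_k$ is the sum of a nonempty proper subset of $\{1,-2,-4,5\}$, and no such sum is divisible by $7$. Multiplying by $7^{\max\kappa}$ and reducing modulo $7$ shows that the contrast is nonzero. The model is therefore fully identifiable for every $K$ and all mixing proportions and category probabilities.

\subsection{Identifiability without full identifiability}

Code the covariates as $x_1,x_2\in\{-1,1\}$, and take $K=3$ and $a_2=-a_3=2x_1+x_2$. Condition (C1) holds. The additive functions admitted in (C2) are $\pm(2x_1+x_2)$ and $\pm(x_1+2x_2)$, so the model is never fully identifiable. The only nonconstant families that can occur in (C3) exchange the two labels on exactly one diagonal of the square. A positive function on the square is a weight precisely when its products along the two diagonals agree. By Theorem~\ref{thm:main}(b), the model is identifiable if and only if
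\[
 h_2(1,1)\,h_2(-1,-1)\ne h_3(1,1)\,h_3(-1,-1).
\]

\subsection{Linear separation is needed}

Take $m\ge2$ count components and $m-1$ covariates. Let $n(\wb)$ count the covariates at level $2$, and put $a_{j+2}=e^j\{n(\wb)-j\}$ for $j=0,\ldots,m-1$. Nonzero integer powers of $e$ are irrational, so (C1) holds. Any two components differ in the coefficients of all $m-1$ covariates, yet the zero function violates (C2). Thus $3|C|-2$ in Corollary~\ref{cor:separation} cannot be replaced by $|C|-1$.

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main}(a) settles full identifiability for every parameter value and every combination of covariate types in the parametric model. When its conditions hold, an exact representation with too many components only subdivides the true groups. When (C2) fails, some exact representation contains a regression that belongs to no true group of that class.

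Three limitations remain. For identifiability with at most $K$ components, our conditions are necessary and sufficient when $p_W\le1$ or (C1) holds. In the remaining case we have only the sufficient condition of Theorem~\ref{thm:rank}(b). That case contains the general uniqueness problem for latent class models with positive probabilities, which arises when all $a_k$ coincide. Second, Corollary~\ref{cor:separation} has the right order of growth, but we have not found the best constant. Third, the semiparametric condition is sharp in the sense of Theorem~\ref{thm:rank}(c), but we do not claim that it is necessary at every parameter value. We have not treated the estimation theory that \citet{Park2026} also propose for that model.

\section*{Appendix A: Proof of Lemma~\ref{lem:reduction}}

By dominated convergence, \eqref{eq:model} is continuous in $\qb$. Equivalence therefore means that $p_\Theta(y,\xb)=p_{\Theta'}(y,\xb)$ at every point. With $V_k\sim G_k$, define a finite measure on $[0,\infty)$ by
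\[
 \Lambda_{\xb}=\pi_1g_1(\xb)\delta_0+\sum_{k=2}^K\pi_kg_k(\xb)\operatorname{Law}\{\lambda_k(\xb)V_k\}.
\]
Then $p_\Theta(\cdot,\xb)$ is the Poisson mixture with mixing measure $\Lambda_{\xb}$, and
\[
 \sum_{y\ge0}(1-s)^yp_\Theta(y,\xb)=\int e^{-sz}\,d\Lambda_{\xb}(z),\qquad0<s<1.
\]
By analyticity and uniqueness of Laplace transforms, equivalence holds exactly when $\Lambda_{\xb}=\Lambda'_{\xb}$ for all $\xb$.

The atoms at zero agree for all $\xb$ exactly when $\pi_1g_1=\pi'_1g'_1$. Integrating and taking marginals shows that this is equality of the structural-zero parameters. The restriction of $\Lambda_{\xb}$ to $(0,\infty)$ is determined by the Fourier transform of its image under the logarithm, which is
\begin{equation}\label{eq:mellin}
 \int_{(0,\infty)}z^{it}\,d\Lambda_{\xb}(z)
 =\sum_{\gammab}F_{\gammab,t}(\ub)\sum_{k:\gammab_k=\gammab}T_k(\wb,t).
\end{equation}
Here, for $\gammab=(\mub,\Sigmab,\nub,\bb)$,
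\[
 F_{\gammab,t}(\ub)=\phi(\qb;\mub,\Sigmab)\,e^{it\ub^\top\bb}\prod_jf_{\mathrm P}(d_j;\nu_j).
\]
This proves that the stated conditions imply equivalence.

For the converse, write $\bb=(\bb_Q,\bb_D)$. Up to a nonzero constant, $F_{\gammab,t}(\ub)\prod_jd_j!$ equals $e^{P(\qb)}\prod_jz_j^{d_j}$, where
\[
 P(\qb)=-\tfrac12\qb^\top\Sigmab^{-1}\qb+\qb^\top(\Sigmab^{-1}\mub+it\bb_Q),
 \qquad z_j=\nu_je^{itb_{D,j}}.
\]
For $t\ne0$, the pair $(P,\bm z)$ determines $\Sigmab$, $\mub$, $\bb_Q$, $\nub$, and each $e^{itb_{D,j}}$. Hence, for $t$ outside a countable set, the finitely many values of $\gammab$ in the two collections give distinct pairs.

The corresponding functions are then linearly independent. Distinct characters $\db\mapsto\prod_jz_j^{d_j}$ of the monoid $\Nzero^{p_D}$ are independent by Dedekind's lemma. It thus suffices to treat the functions $e^P$ for distinct polynomials $P$ with $P(0)=0$. Restrict them to a line through the origin on which they remain distinct. Among relations $\sum_jA_je^{P_j}=0$ on that line with nonzero polynomial coefficients $A_j$, choose one with the fewest terms. It has at least two. Divide by $e^{P_1}$ and differentiate $\deg A_1+1$ times. The first term disappears. The others survive, because $A'+AH'\ne0$ for a nonzero polynomial $A$ and a nonconstant polynomial $H$. This contradicts minimality.

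Comparing coefficients in \eqref{eq:mellin} now gives \eqref{eq:transform} for $t$ outside a countable set, and continuity gives it for all $t$.

Finally, for parametric collections and fixed $\gammab,\wb$, equation \eqref{eq:transform} reads $\sum_\alpha E_\alpha\psi_\alpha=0$, where $E_\alpha\in\calE$ is the Fourier transform of the difference between the two sides of \eqref{eq:atoms}. By Lemma~\ref{lem:gamma}, this holds exactly when every $E_\alpha$ is zero, which is \eqref{eq:atoms}.\qed

\section*{Appendix B: Proof of Theorem~\ref{thm:main}}

For a class $C$, write $M_{\wb}=\sum_{k\in C}h_k(\wb)\delta_{a_k(\wb)}$. Let $\Theta'$ be equivalent to $\Theta$. By Lemma~\ref{lem:reduction} and positivity of the weights, the structural-zero components agree and the same values of $(\gammab,\alpha)$ occur in both collections. Each $C$ thus corresponds to a class $C'$ of $\Theta'$ with
\begin{equation}\label{eq:class}
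 \sum_{j\in C'}h'_j(\wb)\,\delta_{a'_j(\wb)}=M_{\wb}\qquad\text{for all }\wb.
\end{equation}
Conversely, replacing $C$ by any finite set of components with the same $(\gammab,\alpha)$ that satisfies \eqref{eq:class} gives an equivalent collection. Its mixing proportions sum to one because total mass is preserved.

\medskip\noindent\emph{Sufficiency in (a).}
By \eqref{eq:class}, each $a'_j(\wb)$ is an atom of $M_{\wb}$. Condition (C2) gives $a'_j=a_{\tau(j)}$ for some $\tau(j)\in C$. By (C1), comparing the masses at $a_k(\wb)$ yields $\sum_{j:\tau(j)=k}h'_j(\wb)=h_k(\wb)$. Hence $\Theta'$ is a splitting.

\medskip\noindent\emph{Necessity in (a).}
For $\vb\in\calW$ and $\eta>0$, the function
\[
 B_{\vb}(\wb)=\prod_\ell\eta^{\ind(w_\ell\ne v_\ell)}
\]
is a weight. As $\eta\downarrow0$, these functions converge to the standard basis of $\R^{\calW}$. Given finitely many strictly positive functions, we can therefore choose $\eta$ so that the $B_{\vb}$ form a basis in which all of them have strictly positive coordinates. In particular, every strictly positive function is a finite sum of weights. Now let $C$ violate (C1) or (C2).

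Suppose first that $D=\{k\in C:a_k=a\}$ has at least two members for some $a$. Write $h_k=\sum_{\vb}c_{k\vb}B_{\vb}$ for $k\in D$, with all $c_{k\vb}>0$, and put $c_{\vb}=\sum_{k\in D}c_{k\vb}$. Replace $D$ by components with function $a$ and weights $c_{\vb}B_{\vb}$, $\vb\in\calW$. This preserves \eqref{eq:class}. If the result were a splitting, each $h_k$, $k\in D$, would be the sum of some of these weights. That is impossible because $0<c_{k\vb}<c_{\vb}$.

Suppose instead that the functions $a_k$, $k\in C$, are distinct. Then there is a nonconstant $\kappa:\calW\to C$ for which $a(\wb)=a_{\kappa(\wb)}(\wb)$ is additive. This is immediate if (C2) fails. If $a_k(\wb^0)=a_l(\wb^0)$ with $k\ne l$, take $\kappa=l$ at $\wb^0$ and $\kappa=k$ elsewhere, noting that $a_k\ne a_l$ forces $|\calW|\ge2$. Choose $0<\varepsilon<\min_{k,\wb}h_k(\wb)$ and put $H_k=h_k-\varepsilon\ind(\kappa=k)>0$. Then
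\[
 M_{\wb}=\varepsilon\,\delta_{a(\wb)}+\sum_{k\in C}H_k(\wb)\,\delta_{a_k(\wb)}.
\]
The constant $\varepsilon$ is a weight, and each $H_k$ is a finite sum of weights, so this identity defines an equivalent collection. A splitting leaves unchanged the sum of the weights attached to any given additive function within a class. Here the sum attached to $a$ changes from $0$ to $\varepsilon$ if $a$ is none of the $a_k$. It changes from $h_k$ to $h_k+\varepsilon\ind(\kappa\ne k)\ne h_k$ if $a=a_k$. The new collection is therefore not a splitting.

\medskip\noindent\emph{Part (b).}
Let $\Theta'$ be equivalent to $\Theta$ with $K'\le K$. By (C1), each $M_{\wb}$ has $|C|$ atoms, so $|C'|\ge|C|$ for every class. Since $K'\le K$, equality holds throughout, and we may index $C'$ by $C$. Each atom in \eqref{eq:class} then comes from exactly one component on each side. Thus there are permutations $\sigma_{\wb}$ of $C$ with
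\begin{equation}\label{eq:permuted}
 a'_k(\wb)=a_{\sigma_{\wb}(k)}(\wb),\qquad h'_k(\wb)=h_{\sigma_{\wb}(k)}(\wb).
\end{equation}
Under (C3) they do not depend on $\wb$, and $\Theta'$ is a permutation of $\Theta$.

If (C3) fails, then \eqref{eq:permuted} defines an equivalent collection with $K$ components in which $\wb\mapsto\sigma_{\wb}(k)$ is nonconstant for some $k$. By (C1), that $a'_k$ differs from every $a_l$, $l\in C$. So $\Theta$ is not identifiable.\qed

\section*{Appendix C: Proof of Theorem~\ref{thm:rank}}

\noindent\emph{Part (a).}
Let $\Theta'$ be equivalent to $\Theta$ with $K'\le K$. By Lemma~\ref{lem:reduction}, the structural-zero components agree. Setting $t=0$ in \eqref{eq:transform} shows that the same values of $\gammab$ occur in both collections. Fix one, and let $C$ and $C'$ be the sets of count components having it. Under the identification
\[
 \mathcal M^{\calW}=\mathcal M\otimes_\F\F^{r_1}\otimes_\F\cdots\otimes_\F\F^{r_{p_W}},
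\]
we have $T_k=v_{k0}\otimes\cdots\otimes v_{kp_W}\ne0$, and likewise for $T'_j$. Equation \eqref{eq:transform} becomes $\sum_{k\in C}T_k=\sum_{j\in C'}T'_j$. We may replace $\mathcal M$ by the finite-dimensional span of the $v_{k0}$ and $v'_{j0}$.

We claim that if $|C'|\le|C|$, the two sums have the same terms. This is clear when $|C|=1$. Otherwise, \eqref{eq:rank} for a pair forces at least three tensor factors, since each factor contributes at most one. The claim then follows from the Lovitz--Petrov theorem over $\F$.

In particular, $|C'|\ge|C|$ for every $\gammab$. As $K'\le K$, equality always holds, and the claim matches all count components. Suppose that $T_k=T'_j$. Setting $t=0$ gives $h_k=h'_j$. Fourier uniqueness then shows that $e^{a_k(\wb)}V_k$ and $e^{a'_j(\wb)}V'_j$ have the same law for each $\wb$. Taking means and using (A3) gives $a_k=a'_j$, and hence $G_k=G'_j$.

\medskip\noindent\emph{Part (b).}
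Take Fourier transforms in \eqref{eq:atoms} and multiply by $\psi_\alpha$. This gives $\sum_{k\in C}T_k=\sum_{j\in C'}T'_j$ for corresponding classes $C$ and $C'$, and the same argument applies.

\medskip\noindent\emph{Part (c).}
We use the interpolation identity that underlies the nonidentifiability of binomial mixtures with too few trials \citep{Teicher1963}; see \citet{Derksen2013} for the sharpness of Kruskal's inequality. The additional task here is to make its coefficients transforms of positive measures.

For $k=1,\ldots,2m$, put
\[
 z_k(t)=k^{1+it},\qquad c_k=\prod_{l\ne k}(z_k-z_l)^{-1}\in\F.
\]
The $z_k(t)$ have distinct moduli, so Lagrange interpolation gives, for every $t$,
\begin{equation}\label{eq:lagrange}
 \sum_{k=1}^{2m}c_kz_k^j=0,\qquad0\le j\le2m-2.
\end{equation}
Let $\mathcal P$ be the set of functions $t\mapsto\int v^{it}\,d\Lambda(v)$, where $\Lambda$ is a nonzero finite positive measure on $(0,\infty)$ with finite first moment. It is closed under sums and products, and it contains every $z_k$ and $\psi_\alpha$. For $k>l$,
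\[
 \frac1{z_k-z_l}=\sum_{j\ge0}\Bigl(\frac{l^j}{k^{j+1}}\Bigr)^{1+it}\in\mathcal P.
\]
The product defining $c_k$ has $2m-k$ factors with $l>k$, so $(-1)^kc_k\in\mathcal P$. Therefore
\[
 \Phi_k=(-1)^kc_k\sum_{j=0}^{R-1}z_k^j\,\psi_j\in\mathcal P,
\]
where $\psi_j$ denotes $\psi_\alpha$ at $\alpha=j$. Normalizing the mass and mean of the underlying measure, we can write $\Phi_k=A_ke^{it\beta_{k0}}\varphi_k$, with $A_k>0$ and $G_k$ satisfying (A3).

Take $p_W=2m-1-R$ binary covariates, and let $n(\wb)$ count those at level $2$. Define
\[
 h_k(\wb)=A_kk^{n(\wb)},\qquad a_k(\wb)=\beta_{k0}+n(\wb)\log k,
\]
so that $T_k=\Phi_kz_k^{n(\wb)}$. Since $j+n(\wb)\le2m-2$ for $j<R$, identity \eqref{eq:lagrange} yields
\[
 \sum_{k\text{ odd}}T_k=\sum_{k\text{ even}}T_k.
\]
At $t=0$, this shows that the two sides have equal total weight. Scale all $A_k$ by one constant to make that total $1/2$. Give all components the same $\gammab$, and add the same structural-zero component of mass $1/2$ to each side. By Lemma~\ref{lem:reduction}, we obtain two equivalent collections with $m$ count components each. They are not permutations of each other, because the categorical coefficients $\log k$ are all different.

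Let $S$ be a set of $s\ge2$ count components of either collection. Then $R_\ell(S)=2$ for $\ell\ge1$. Lemma~\ref{lem:gamma} and the Vandermonde determinant give $R_0(S)=\min(R,s)$. The left side of \eqref{eq:rank} is therefore
\[
 2m-2-R+\min(R,s).
\]
For $s=m$, this equals $2m-2$. For $R\le s<m$, it equals $2m-2\ge2s$. For $s<R$, it is at least $m-2+s\ge2s-1$. This proves the semiparametric assertion.

For the parametric assertion, repeat the construction with $R=1$, the constants $z_k=k$, and $\Phi_k=|c_k|\psi_\alpha$ for any fixed $\alpha\ge0$. Then $a_k=0$ and $h_k(\wb)$ is a common multiple of $|c_k|k^{n(\wb)}$. The ranks are unchanged, and the two equivalent collections differ in their category probabilities $k/(k+1)$.\qed

\end{document}
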